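\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\smallskip\noindent{\sl #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf A Short Proof of the False Positive Approximation for Local Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the approximation of Fang and Siegmund to the
false positive probability of their pseudo-sequential segmentation procedure.
We thin the grid of score statistics and condition on the place where the
largest one occurs. The constant is then the product of two explicit
probabilities, one for a parabola and one for a random walk. No overshoot
calculation, double sum, or Gaussian comparison or concentration inequality is
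needed. The proof allows finer grids and longer sequences than the original
statement.
\end{abstract}

\section{Introduction.}
This paper concerns the probability that a scan for a local signal reports one
when none is present. On an interval $0\le u\le T$ the observations satisfy
\begin{equation}\label{model}
dY_u=\{\alpha_0+\alpha_1u+\xi f[(u-t)/T]\}\,du+dW(u),
\end{equation}
where $W$ is Brownian motion, $\alpha_0$ and $\alpha_1$ are nuisance
parameters, and the signal has location $t$ and shape $f$. This is the
continuous time model of \citet{FS} after subtraction of the autoregressive
term, which their pseudo-sequential procedure treats as known. The leading
example is broken line regression, $f(v)=v^+$.

Let $Z(t,T)$ be the standardized score statistic for testing $\xi=0$. For fixed
$m_0,n_0>0$ the procedure examines the grid points $(i\delta,j\Delta)$ of
\[
D=\{(t,T):\ m_0\le t<T-n_0,\ T\le m\}.
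\]
Let $Q$ be the null probability that $|Z|\ge b$ at one of them. Theorem 1 of
\citet{FS} asserts that
\begin{equation}\label{main}
Q\sim(2/\pi)^{1/2}b^2\varphi(b)\iint_D
\lambda^{1/2}\beta\,\nu[b(2\beta\Delta)^{1/2}]\,dt\,dT
\end{equation}
when $b\to\infty$, $b\delta\to0$, $b^2\Delta$ has a positive limit, and
$m=o(e^{b^2/8})$. The functions $\lambda$, $\beta$ and $\nu$ are defined below.
Fang and Siegmund sketch a derivation, and they expect a complete proof along
the lines of \citet{SY} or \citet{FLS} to be laborious. We know of no
published one.

The standard rigorous approach to such formulas is the double sum method of
\citet{Pick} and \citet{Pit}. See \citet{DHR} for a concise recent account,
\citet{CL} for locally stationary fields, and \citet{Kab} for scan statistics.
It uses weak convergence of conditioned sample paths and a bound for excursions
on pairs of blocks, and it leaves a constant to be identified afterwards.

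Closer to our argument are \citet{Hus} and \citet{AC}, who treat stationary
processes in one dimension by decomposing at the end of a cluster of
exceedances on a lattice. Their constant involves the excess over the threshold,
as does the sketch of Fang and Siegmund. \citet[Proposition 4]{DY} showed that
the lattice Pickands constant, multiplied by the mesh, is also the probability
that the limiting process has its maximum at the origin.

We apply that last idea to the field $Z$ itself, before taking any limit. Whether
a point carries the maximum has nothing to do with the threshold, so the excess
plays no part. Moreover, a function of $t$ plus a function of $T$ is largest at
the origin exactly when each summand is, so the constant factors. A standard
chaining argument, given in full, accounts for the grid points left out of the
lattice. Apart from elementary properties of $\nu$, the only result we quote is
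the Sparre Andersen--Spitzer formula for the probability that a random walk
stays negative.

Section 2 contains three short propositions, and Section 3 deduces (\ref{main})
from them. The required facts about the covariance of $Z$ are verified in
Appendix A.

\section{Basic Calculations.}
Write $\varphi$, $\Phi$ and $\Pb=1-\Phi$ for the standard normal density,
distribution function and tail. In this section the $Z_x$ are any jointly normal
variables with mean 0 and variance 1. Put
\[
r(x,y)=\E(Z_xZ_y),\qquad d^2(x,y)=\E(Z_x-Z_y)^2=2[1-r(x,y)],
\]
and for a finite set $G$ let $Q(G,b)=\Prob\{\max_{x\in G}|Z_x|\ge b\}$.

\head{Proposition 1.} Suppose $|r(x,y)|<1$ for distinct $x,y\in G$, and let
\[
p_x(z)=\Prob\{|Z_y|<z\text{ for all }y\in G\setminus\{x\}\mid Z_x=z\}.
\]
Then for $b>0$
\begin{equation}\label{argmax}
Q(G,b)=2\sum_{x\in G}\int_b^\infty\varphi(z)\,p_x(z)\,dz.
\end{equation}
Also, for $z>0$, $y\ne x$ and $r=r(x,y)$,
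\begin{equation}\label{pair}
\Prob\{|Z_y|\ge z\mid Z_x=z\}
\le2\Pb\Big[z\Big(\frac{1-|r|}{1+|r|}\Big)^{1/2}\Big]\le e^{-z^2(1-|r|)/4}.
\end{equation}

\step{Proof.} Almost surely $|Z|$ has a unique maximizer. Summing over its
location, sign and height gives (\ref{argmax}). For (\ref{pair}), note that
$Z_y$ is conditionally $N(rz,1-r^2)$, and that $2\Pb(v)\le e^{-v^2/2}$ for
$v\ge0$. \done

The next proposition evaluates what will be the limit of $p_x(z)$. The function
\[
\nu(\mu)=2\mu^{-2}\exp\Big\{-2\sum_{n\ge1}n^{-1}\Pb(\mu n^{1/2}/2)\Big\},
\qquad\nu(0)=1,
\]
is positive and continuous on $[0,\infty)$; see \citet{Sieg}.

\head{Proposition 2.} Let $\eta,\mu>0$. Let $U$ be standard normal, and let
$(S_j)_{j\ge0}$ and $(S_{-j})_{j\ge0}$ be random walks from 0 with
$N(-\mu^2/2,\mu^2)$ steps, all three independent. Put
\begin{equation}\label{tangent}
X_{ij}=i\eta U-i^2\eta^2/2+S_j,\qquad i,j\in\mathbb Z.
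\end{equation}
The probability that $X_{ij}<0$ for all $(i,j)\ne(0,0)$ is
\[
\psi(\eta,\mu)=[2\Phi(\eta/2)-1]\,\mu^2\nu(\mu)/2.
\]

\step{Proof.} The event occurs if and only if $|U|<\eta/2$ and $S_j<0$ for all
$j\ne0$. The Sparre Andersen--Spitzer formula \citep[Section XII.7]{Fel} states
that for any random walk
\[
\Prob\{S_n\le0\text{ for all }n\ge1\}
=\exp\Big\{-\sum_{n\ge1}n^{-1}\Prob(S_n>0)\Big\}.
\]
Here the square of the right side is $\mu^2\nu(\mu)/2$ by the definition of
$\nu$. \done

Finally we bound the cost of thinning a grid. Estimates of this kind go back to
\citet{Pick}; see also \citet[Chapter 12]{LLR}. Let $n(A,\omega)$ be the least
number of sets of $d$-diameter at most $\omega$ that cover $A$. The symbol $C_0$
denotes absolute constants.

\head{Proposition 3.} Let $b\ge2$ and $0<\gamma\le1$. Suppose $A$ is finite and
$n(A,\omega)\le M\omega^{-3}$ for $\omega\le1/b$. If every point of $A$ is within
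$d$-distance $\gamma/b$ of $G\subset A$, then
\begin{equation}\label{thin}
Q(A,b)\le Q(G,b-\gamma^{1/2}/b)+C_0\gamma Mb^2\varphi(b).
\end{equation}
In particular,
\begin{equation}\label{crude}
Q(A,b)\le C_0Mb^2\varphi(b).
\end{equation}

\step{Proof.} Put $\gamma_j=4^{-j}\gamma$, $b_j=b-\gamma_j^{1/2}/b$ and $G_0=G$.
For $j\ge1$ choose $G_j\subset A$ with at most $M(b/\gamma_j)^3$ points, so that
every point of $A$ is within $\gamma_j/b$ of $G_j$. Since $A$ is finite, the
maxima of $|Z|$ over $G_j$ and over $A$ agree for large $j$.

Suppose $\max_A|Z|\ge b$ but $\max_G|Z|<b_0$, and take the least $j$ for which
$|Z_x|\ge b_j$ at some $x\in G_j$. Then $j\ge1$ and $|Z_y|<b_{j-1}$, where $y$ is
a fixed nearest point to $x$ in $G_{j-1}$. By symmetry let $Z_x\ge b_j$. Since
$d(x,y)\le4\gamma_j/b$ and $\gamma_j\le1/4$,
\[
rZ_x-Z_y>rb_j-b_{j-1}\ge(\gamma_j^{1/2}-8\gamma_j^2)/b\ge0.
\]
The left side is independent of $Z_x$ and has standard deviation at most
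$4\gamma_j/b$. Hence each $x\in G_j$ contributes at most
\[
2\Pb(b-1/b)\,\Pb(\gamma_j^{-1/2}/4-2\gamma_j)\le C_0\gamma_j^4\varphi(b)/b.
\]
Summing over $x$ and $j$ gives (\ref{thin}). For (\ref{crude}) take $\gamma=1$,
choose $G$ with at most $Mb^3$ points, and use the union bound on $G$. \done

\section{Segmentation.}
We return to (\ref{model}) with $\xi=0$. The shape $f$ is absolutely continuous
with locally square integrable derivative, as is any continuous, piecewise
$C^1$ function. For $x=(t,T)$ let $h_x(u)$ be the residual of $f[(u-t)/T]$ after
least squares projection on $1$ and $u$ in $L^2[0,T]$. The score, its variance
and the standardized score are
\[
V_x=\int_0^Th_x\,dW,\qquad\sigma_x^2=\int_0^Th_x^2\,du,\qquad Z_x=V_x/\sigma_x.
\]
The coefficients in (\ref{main}) are
\[
\lambda(x)=\E(\partial Z_x/\partial t)^2,\qquad
\beta(x)=\frac{\E(V\,\partial V/\partial T)-\frac12\partial\sigma^2/\partial T}
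{\sigma^2}=\frac{h_x(T)^2}{2\sigma_x^2},
\]
where $\E(V\,\partial V/\partial T)$ is the limit obtained from left difference
quotients. The last equality is checked in Appendix A. The length $m$ may depend
on $b$, subject to $m\ge m_1$ for a fixed $m_1>m_0+n_0$.

Formula (\ref{main}) presupposes some nondegeneracy, which \citet{FS} leave
implicit. For example, if $f(v)=e^v$ then $Z$ does not depend on $t$, and the
right side is zero. We assume one of the following.
\begin{itemize}
\item[(A)] The ratios $t/T$ in $D$ lie in a fixed closed interval
$J_0\subset[0,1]$, and $h_{(\theta,1)}$ and $h_{(\theta',1)}$ are linearly
independent on $[0,1]$ for distinct $\theta,\theta'\in J_0$. Also
$\iint_D\lambda^{1/2}\beta>0$ when $m=m_1$.
\item[(B)] $f(v)=v^+$.
\end{itemize}
For fixed $m$, condition (A) says only that the statistic is defined, that its
location parameter is identifiable, and that the right side of (\ref{main}) is
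not zero. The broken line is listed separately because its $\sigma$ vanishes at
$t/T=0$ and $1$, and these ratios are approached when $m\to\infty$.

\head{Theorem 1.} Assume (A) or (B). Let $b\to\infty$ with $b\delta\to0$,
$b^2\Delta$ bounded, and $mb^2\varphi(b)\to0$. Then (\ref{main}) holds.

\medskip
These conditions on $\delta$, $\Delta$ and $m$ include those of Fang and
Siegmund. All we need to know about the field is in the next proposition, which
is a covariance calculation and is proved in Appendix A. Put $N=\log(2+m)$ under
(A) and $N=m$ under (B). Positive constants $c,C$ may depend on the number
$\epsilon$ below, but all bounds and limits are uniform in $m$. For fixed $m$
one may read $N$ and $a$ as 1.

\head{Proposition 4.} The function $\beta$ is bounded on $D$, and
$\iint_D\lambda^{1/2}\beta\asymp N$. For each $\epsilon>0$ there is a partition
of $D$ into a remainder $R$ and at most $CN$ convex sets, called panels. Each
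panel has a scale $a\ge c$ and Euclidean diameter at most $Ca$, and the following
hold.
\begin{itemize}
\item[(i)] On a panel, $a^2\lambda$ and $a\beta$ lie between $c$ and $C$. For $x$
and $y=x+(s,k)$ in one panel, uniformly as $|y-x|/a\to0$,
\[
\lambda(y)\sim\lambda(x),\quad\beta(y)\sim\beta(x),\quad
d^2(x,y)\sim\lambda(x)s^2+2\beta(x)|k|.
\]
\item[(ii)] For each $\kappa>0$, $|r(x,y)|$ is bounded away from 1 when $x$ is in
a panel of scale $a$, $y$ is in any panel, and $|y-x|\ge\kappa a$. The field on a
panel is uncorrelated with the field on all but $C\log(2+m)$ panels.
\item[(iii)] $\iint_R\lambda^{1/2}\beta\le\epsilon N$, and
$n(R,\omega)\le\epsilon N\omega^{-3}$ for $\omega\le c$.
\end{itemize}

\step{Proof of Theorem 1.} Let $H=D\setminus R$, and write $I(A)$ for the integral
in (\ref{main}) taken over $A$. The argument of $\nu$ is bounded, so
$I(D)\asymp N$ and $I(R)=O(\epsilon N)$, with constants free of $\epsilon$. Fix
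a small $\gamma>0$. We shall let $b\to\infty$, then $\gamma\to0$, then
$\epsilon\to0$.

\step{The lattice.} For a panel of scale $a$, let $\delta'$ be the least multiple
of $\delta$ that is at least $\gamma a/b$, and $\Delta'$ the least multiple of
$\Delta$ that is at least $\gamma^2a/b^2$. From each cell
$[i\delta',(i+1)\delta')\times[j\Delta',(j+1)\Delta')$ that contains grid points
of the panel select one of them, taking the corner $(i\delta',j\Delta')$ when
possible. Let $G$ be the set of points selected from all panels. Each panel
supplies $O(b^3)$ points. For $x\in G$ put
\[
\eta_x=b\delta'\lambda(x)^{1/2},\qquad\mu_x=b[2\beta(x)\Delta']^{1/2}.
\]
By (i), $c\gamma\le\eta_x\le C\gamma$ and $c\gamma\le\mu_x\le C$ for large $b$.

\step{The probability of being the maximum.} Fix a small $\kappa>0$. We claim
that
\begin{equation}\label{local}
p_x(z)=\psi(\eta_x,\mu_x)+o(1),
\end{equation}
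uniformly for $b-1/b\le z\le b+1$ and for $x\in G$ at Euclidean distance at least
$2\kappa a$ from the boundary of its panel. It suffices to prove this along
sequences for which $(\eta_x,\mu_x)$ has a limit $(\eta,\mu)$. Condition on
$Z_x=z$.

Among the $y\in G$ with $|y-x|\ge\kappa a$, at most $O(b^3\log(2+m))=O(b^5)$ are
correlated with $x$. By (\ref{pair}) and (ii), the probability that $|Z_y|\ge z$
for one of these tends to 0. For the uncorrelated points it is
$O(Nb^3\Pb(z))=O(mb^2\varphi(b))$, which also tends to 0.

The other points of $G$ have the form $y=x+(i\delta',j\Delta')$, and by (i)
they satisfy $1-|r(x,y)|\ge c\gamma^2(i^2+|j|)/b^2$. By (\ref{pair}), those with
$|i|+|j|>K$ contribute at most
\[
\sum_{|i|+|j|>K}\exp[-c\gamma^2(i^2+|j|)],
\]
which tends to 0 as $K\to\infty$.

For the finitely many points that remain, the variables $z(Z_y-z)$ are jointly
normal and vanish at $y=x$. By (i) their means are
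\[
-z^2d^2(x,y)/2\to-(\eta^2i^2+\mu^2|j|)/2,
\]
and the variances of their differences are
\[
z^2\{d^2(y,y')-[r(x,y)-r(x,y')]^2\}\to\eta^2(i-i')^2+\mu^2|j-j'|.
\]
So they converge in law to the $X_{ij}$ of (\ref{tangent}), which have no atoms
for $(i,j)\ne(0,0)$. In particular the events $Z_y\le-z$ are negligible. Letting
$K\to\infty$ and using Proposition 2 proves (\ref{local}).

\step{Summation.} By convexity, the points of a panel within $2\kappa a$ of its
boundary include only $O(\kappa b^3)$ points of $G$, and $\kappa$ is arbitrary.
Also $\Pb(b+1)=o(\varphi(b)/b)$. Hence (\ref{argmax}) and (\ref{local}) give, for
fixed $0\le v\le1$,
\begin{equation}\label{sum}
Q(G,b-v/b)=2e^v\,\frac{\varphi(b)}b
\Big\{\sum_{x\in G}\psi(\eta_x,\mu_x)+o(Nb^3)\Big\}.
\end{equation}
Now $\eta_x\le C\gamma$, and either $\Delta'=\Delta$ or
$b(2\beta\Delta)^{1/2}\le\mu_x\le C\gamma$. Therefore, up to a factor that tends
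uniformly to 1 as $\gamma\to0$, $\psi(\eta_x,\mu_x)$ equals
\[
(2\pi)^{-1/2}b^3\,\lambda^{1/2}\beta\,\nu[b(2\beta\Delta)^{1/2}]\,\delta'\Delta'.
\]
Apart from the factor $(2\pi)^{-1/2}b^3$, these are the terms of a Riemann sum for
$I(H)$, whose error by (i) is $o(1)$ per panel. Thus
\begin{equation}\label{lattice}
Q(G,b-v/b)=e^v(2/\pi)^{1/2}b^2\varphi(b)\{I(H)+o^*(N)\},
\end{equation}
where $o^*(N)/N\to0$ when $b\to\infty$ and then $\gamma\to0$, uniformly in $v$.

\step{The full grid.} Two grid points in one cell differ by less than
$\gamma a/b$ in $t$ and by less than $\gamma^2a/b^2$ in $T$. So by (i) every grid
point of $H$ is within $d$-distance $C\gamma/b$ of $G$. Cutting each panel by
rectangles with sides $c\omega a$ and $c\omega^2a$ shows likewise that
$n(H,\omega)\le CN\omega^{-3}$ for small $\omega$. Apply (\ref{thin}) to the grid
points of $H$, and (\ref{crude}) with (iii) to those of $R$. This gives
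\[
Q(G,b)\le Q\le Q\big(G,b-(C\gamma)^{1/2}/b\big)
+(C\gamma+C_0\epsilon)Nb^2\varphi(b).
\]
Insert (\ref{lattice}), divide by $(2/\pi)^{1/2}b^2\varphi(b)I(D)$, and take the
three limits in the stated order. Both bounds tend to 1. \done

\head{Remarks and Examples.}
(i) For the broken line, Appendix A gives
\begin{equation}\label{coef}
\lambda^{1/2}=\frac{\sqrt3}2\Big(\frac1t+\frac1{T-t}\Big),\qquad
\beta=\frac{3t}{2T(T-t)},\qquad
\lambda^{1/2}\beta=\frac{3\sqrt3}{4(T-t)^2}.
\end{equation}
The right side of (\ref{main}) is then of exact order $mb^2\varphi(b)$. So the
theorem covers every $m$ for which the approximation tends to 0.

\smallskip\noindent
(ii) Besides the broken line, the introduction of \citet{FS} names three
continuous shapes, and the theorem applies to each with $m$ bounded or not. The
triangle $(1-|v|)^+$ equals $1+v-2v^+$ on $[-1,1]$, so it has the same $|Z|$ as
the broken line.

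The shapes $e^{-|v|}$ and $\varphi(v)$ satisfy (A) with $J_0=[0,1]$. The
functions $1,u,f(u-\theta),f(u-\theta')$ are linearly independent: in the first
case they are multiples of $1,u,e^{-u},e^u$ on $(\theta,\theta')$, and in the
second a linear relation would extend analytically to the whole line, where
the four have different rates of growth. It follows that $\lambda$ vanishes on
no interval. The function $h_{(\theta,1)}(1)$ is analytic in $\theta\in[0,1]$.
By Taylor's formula and (\ref{endpoint}) below, its value at 0 is
$\int_0^1f''(v)v^2(1-v)\,dv$, which is not zero because $f''$ has one sign on
$(0,1)$. Hence $\lambda\beta>0$ on a dense open set.

\smallskip\noindent
(iii) The sketch in \citet{FS} uses a parabolic approximation at the points
$t$ and $t\pm\delta$ of the original grid. For the broken line and fixed $T$,
(\ref{rep}) below shows that the correlation at a difference $w$ in
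$\log[t/(T-t)]$ is
\[
\tfrac32e^{-|w|/2}-\tfrac12e^{-3|w|/2}=1-\tfrac38w^2+\tfrac14|w|^3+O(w^4).
\]
Given $Z=b$, the second difference of $Z$ therefore has mean of order
$b\delta^2$ and standard deviation of order $\delta^{3/2}$. The parabola
describes it only if $b^2\delta\to\infty$. Thinning first removes this
restriction.

\section{Discussion.}
The factors of (\ref{main}) can be read directly from the proof. The probability
that $|Z|$ exceeds $b$ at a given point is about $2\varphi(b)/b$. Given such a
value, the point is the highest in its row of the lattice with probability about
$\eta/(2\pi)^{1/2}$, and the highest in its column with probability about
$\mu^2\nu(\mu)/2$. In the limit these two events are independent, and together
they make the point the highest of all.

The model enters only through Proposition 4, so (\ref{main}) holds for any
standardized Gaussian field with those properties. They would have to be checked
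separately if $m$ is unbounded and $f$ is a shape outside (A) and (B), for
instance another shape whose variance vanishes at an end of the interval. We
have not considered estimation of the error variance or of the autoregressive
coefficient, nor the two other segmentation methods of Fang and Siegmund.

\section*{Appendix A: Covariance Calculations.}

\head{The local expansion.} Where $\sigma_x>0$ put $g_x=h_x/\sigma_x$. This is a
linear combination of $f[(u-t)/T]$, $1$ and $u$, and we use the same formula for
$u>T$. Translations and dilations act continuously on $L^2$, and $f'$ is locally
square integrable. Hence $x\mapsto f[(\cdot-t)/T]$ is $C^1$ into $L^2$ of any
bounded interval. The coefficients of the combination are $C^1$ in $x$, as one
sees by rescaling $[0,T]$ to $[0,1]$. So $x\mapsto g_x$ is also $C^1$ into $L^2$,
and $g_x(u)$ is jointly continuous.

For $y=x+(s,k)$ with $k\ge0$,
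\[
d^2(x,y)=\int_0^T(g_y-g_x)^2du+\int_T^{T+k}g_y^2\,du.
\]
In $L^2[0,T]$ we have $g_y-g_x=s\,\partial g_x/\partial t+o(|s|)+O(k)$, and the
last integral is $k\,g_x(T)^2+o(k)$. Thus, with the continuous functions
$\lambda=\int_0^T(\partial g_x/\partial t)^2du$ and $2\beta=g_x(T)^2$,
\begin{equation}\label{expand}
d^2(x,y)=\lambda(x)s^2+2\beta(x)|k|+o(s^2+|k|),
\end{equation}
uniformly on compact subsets of $\{\sigma>0\}$. For $k<0$ interchange $x$ and
$y$. The same computation for $V$, with $x'=(t,T-k)$, gives
\[
\E[V_x(V_x-V_{x'})]-\tfrac12(\sigma_x^2-\sigma_{x'}^2)
=\tfrac12\E(V_x-V_{x'})^2=\tfrac12k\,h_x(T)^2+o(k).
\]
So the two expressions for $\beta$ in Section 3 agree.

\head{Proof of Proposition 4 under (A).} By Brownian scaling the fields
$Z(at,aT)$ and $Z(t,T)$ have the same law. Hence $T^2\lambda$ and $T\beta$ are
continuous functions of $t/T\in J_0$, and $\beta$ is bounded on $D$. With
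$w(\theta)=(\lambda^{1/2}\beta)(\theta,1)$,
\[
\iint_D\lambda^{1/2}\beta
=\int_{m_0+n_0}^m\frac{dT}T\int_{m_0/T}^{1-n_0/T}w(\theta)\,d\theta\asymp N,
\]
because the inner integral is bounded, nondecreasing in $T$, and positive for
some $T<m_1$.

Choose a finite union $J\subset J_0$ of disjoint closed intervals on which $w>0$,
with $\int_{J_0\setminus J}w$ as small as we please. Divide $D$ into $O(N)$ bands
$a\le T<2a$, where $a$ is a power of 2. A panel is the part of a band in which
$t/T$ belongs to one interval of $J$. Property (i) follows from (\ref{expand}) by
scaling.

For (ii), let $x=(t,T)$ and $y=(t',T')$ lie in panels, with $T\le T'$. By the
Cauchy--Schwarz inequality
\[
r^2(x,y)\le\int_0^Tg_y^2\,du\le CT/T'.
\]
So we may suppose that $T'/T$ is bounded. By scaling and compactness it then
suffices that $|r|<1$ for $x\ne y$. If $T=T'$ this is (A). If $T<T'$ the integral
above is less than 1, since $g_y(T')^2=2\beta(y)>0$. The last assertion of (ii)
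holds because there are only $O(\log(2+m))$ panels.

For (iii), the part of $R$ in each band lies in a scaled copy of
\[
R_1=\{1\le T\le2,\ t/T\in J_0\setminus J\}.
\]
Fix $\zeta>0$ and cover $R_1$ by small squares. Cut each square into rectangles
with sides $\omega/[2(\lambda+\zeta)^{1/2}]$ and $\omega^2/[4(2\beta+\zeta)]$,
where $\lambda$ and $\beta$ are maximized over the square. By (\ref{expand})
these have $d$-diameter at most $\omega$ when $\omega$ is small. Counting them,
and then letting $\zeta$ and the size of the squares tend to 0, we obtain
\[
\limsup_{\omega\to0}\omega^3n(R_1,\omega)\le16\iint_{R_1}\lambda^{1/2}\beta
=16\log2\int_{J_0\setminus J}w.
\]
Summing over the bands gives both parts of (iii) for a suitable $J$. \done

\head{Proof of Proposition 4 under (B).} We may replace $(u-t)^+/T$ by $(u-t)^+$
without changing $Z$. The least squares line of a function $\phi$ on $[0,T]$ has
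the value $T^{-2}\int_0^T(6u-2T)\phi(u)\,du$ at $T$. Hence
\begin{equation}\label{endpoint}
h_{(t,T)}(T)=t^2(T-t)^+/T^2.
\end{equation}
Changing $T$ changes $h_{(t,T)}$ by a linear function, and residuals are
orthogonal to linear functions. So for $T\le T'$ the covariance of $V(t,T)$ and
$V(t',T')$ is $\int_0^Th_{(t,T)}h_{(t',T)}\,du$, and the derivative of this
integral in $T$ is $h_{(t,T)}(T)h_{(t',T)}(T)$. (This is the recursive residual
identity of \citet{BDE} in continuous time.) It follows that $V$ has the law of
the field
\begin{equation}\label{rec}
t^2\int_t^T(u-t)u^{-2}\,dW(u).
\end{equation}
Substituting $v=1/u$ in the covariance, we see that $Z$ has the law of
\begin{equation}\label{rep}
\sqrt3\,(p-q)^{-3/2}\int_q^p(p-v)\,dW(v),\qquad p=1/t,\quad q=1/T.
\end{equation}

At $(p,q)=(1,0)$ the kernel in (\ref{rep}) has endpoint value $\sqrt3$. Its
derivative in $p$ is $\sqrt3(3v-1)/2$ on $[0,1]$, with squared norm $3/4$. The law
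of (\ref{rep}) is unchanged by a common increasing affine map of $p$ and $q$. So
the argument for (\ref{expand}), applied at this one point, gives
\[
d^2\sim\frac34\Big(\frac{p'-p}{p-q}\Big)^2+3\,\Big|\frac{q'-q}{p-q}\Big|
\]
whenever the two ratios tend to 0. For $y=x+(s,k)$ the ratios are
\[
-\frac{sT}{(t+s)(T-t)}\qquad\text{and}\qquad-\frac{kt}{(T+k)(T-t)}.
\]
This proves (\ref{coef}). Since $t\ge m_0$ and $T-t\ge n_0$, it also proves the
three equivalences in (i), uniformly on $D$, with $a=1$. By (\ref{coef}), $\beta$
is bounded and $\iint_D\lambda^{1/2}\beta\asymp m$.

For large $L$ let $R$ be the part of $D$ where $T-t>L$. Divide the rest into
panels $j\le t<j+1$ of scale 1. The bounds in (i) follow from (\ref{coef}).

For (ii), the kernel in (\ref{rec}) is supported on $[t,T]$, so points of panels
are uncorrelated when $|t-t'|>L$. On a panel the kernel, normalized in $L^2$, is
at least $c(u-t)$ on its support. If $|x-y|\ge\kappa$, one of the two supports
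contains an interval of length $\min(\kappa/2,n_0)$ outside the other. That
interval carries a fraction of the squared norm which is bounded below, so by
the Cauchy--Schwarz inequality $|r|$ is bounded away from 1.

In proving (iii) we use constants that do not depend on $L$. By (\ref{coef}),
$\iint_R\lambda^{1/2}\beta\le Cm/L$. For $x=(t,T)$ and $y=(t,T+k)$ with $k>0$,
(\ref{rep}) gives
\[
r(x,y)=\Big(\frac{p-q}{p-q'}\Big)^{3/2}\ge\Big(1+\frac k{T-t}\Big)^{-3/2},
\qquad\text{so}\qquad d^2(x,y)\le\frac{3k}{T-t}.
\]
Consider the part of $R$ where $\ell\le T-t\le2\ell$, with $L\le\ell\le m$, and
let $\omega\le1$. Rounding $T$ up to a multiple of $\omega^2\ell$ moves a point
by $d$-distance at most $\sqrt3\,\omega$. The rounded points lie on at most
$2m/(\omega^2\ell)$ rows and satisfy $t\ge m_0$ and $\ell\le T-t\le3\ell$. By
(\ref{coef}) this part of a row has $d$-length
$\int\lambda^{1/2}dt\le C\log\ell$. So $Cm\ell^{-1}(\log\ell)\,\omega^{-3}$ sets
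of diameter $5\omega$ cover this part of $R$. Summing over $\ell=L,2L,4L,\dots$
and replacing $\omega$ by $\omega/5$ gives
\[
n(R,\omega)\le CmL^{-1}(\log L)\,\omega^{-3}.
\]
Thus (iii) holds when $L$ is large enough. \done

\end{document}
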